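# Damped Structured Directional Pruning Shrinks Smooth Gated Networks to Linear Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured directional pruning tries to delete whole filters while staying in the valley of minimizers of the training loss, so that no retraining is needed. Its existing analysis describes a vanishing perturbation of SGD and does not show that any filter is deleted. We analyze the entire run of its solver `AltSDP`, after adding a proximal damping term of arbitrarily small positive weight.

Consider a fully connected network of any depth and width with gated or channel-scaled analytic units, such as SwiGLU, trained with the squared loss on $N$ samples with generic labels. Suppose that gradient flow from the initialization fits the data and that the learning rate is small enough. We prove that the minibatch iterates converge to a network with zero training loss in the same valley. For almost every such initialization, each hidden layer has at most $4N$ nonzero neurons after finitely many steps. The known width bounds for deep layers under weight decay are quadratic in $N$ and only assert that a narrow solution exists.

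The linear bound comes from a leverage inequality, which also holds at local minima for ReLU networks. The constant $4$ is optimal for the general class of layers that we treat.

## 1 Introduction

Large networks are easy to train but costly to run. Structured pruning lowers the cost by deleting entire neurons or filters, and the group lasso is a standard tool for choosing them [3]. Deletion normally raises the training loss, which is then repaired by retraining.

Directional pruning [2] and its structured version [1] are designed to avoid this repair. An overparameterized network has a whole valley of minimizers, and one may hope to slide along it until most groups of weights vanish. The solver `AltSDP` of [1] accumulates gradients and applies a group soft threshold that grows sublinearly in time. In experiments it produces sparse networks that appear to lie in the valley found by stochastic gradient descent (SGD).

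The theory in [1, 2] fixes a time horizon and lets the learning rate tend to zero. The threshold then tends to zero too, so no group of fixed size is removed. This leaves three questions. Does the loss tend to zero while groups are being removed? Does the run end in the same valley? How many filters survive? We answer all three for a damped form of `AltSDP` on smooth networks.

### 1.1 Contributions

We first identify which filters can survive. At any local minimizer of the group lasso on the valley, every nonzero filter of a positively homogeneous layer has leverage greater than $1/4$ (Theorem 1). In a fully connected layer the leverages sum to at most $N$, so at most $4N$ filters are nonzero. This needs no smoothness, and the bound is independent of the depth and of the next layer's width.

Our main result shows that training reaches this width (Theorem 2). It assumes the squared loss, an analytic network with a pairing property, generic labels, an initialization from which gradient flow fits the data, positive damping and a small learning rate. The discrete minibatch iterates then converge to zero loss in the same valley, and their support settles in finite time. For almost every initialization they obey the width bound. Boundedness and convergence of the iterates are proved, and the limit is not assumed to be isolated or nondegenerate.

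Finally, we show that the constant $4$ cannot be lowered in either theorem (Theorem 3).

### 1.2 Related Works

**Width bounds:** For homogeneous networks with weight decay, Jacot et al. [4] show that $N(N+1)$ neurons per layer suffice for optimality and that $N^2/4$ can be necessary. Shenouda et al. [5] improve the upper bound to a product of two ranks, which is at most $N^2$. Linear bounds are known when the units feed a single scalar output; see for example [6, Theorem C.3]. These results concern optimal solutions and do not analyze training. Rajaraman et al. [7] analyze group lasso training followed by a pruning step for matrix sensing.

**Directional pruning:** Besides [1, 2], the closest work is that of Boursier, Pesme and Dragomir [8]. They show that gradient flow with small weight decay drifts along a manifold of minimizers and approaches stationary points of the norm on it. We treat a nonsmooth penalty and discrete minibatch steps, and obtain a second-order condition that bounds the width.

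**Tools:** Our removal path is in the spirit of Optimal Brain Surgeon [9] and of leverage-based subset selection [10]. The damping is the FTRL-Proximal term of McMahan [11]. Cooper [12] applied Sard's theorem to zero-loss sets. Our convergence argument follows the Łojasiewicz method [13]. Avoidance of saddles through random initialization is established in [14], with recent nonautonomous and stochastic versions in [15, 16]. We adapt the classical cone argument behind such results to two time scales.

## 2 Structured Directional Pruning

### 2.1 Structured Pruning

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $\mathcal G$ be a partition of the coordinates of $w\in\mathbb R^d$ into groups. Define the group lasso and the support by
$$R(w)=\sum_{g\in\mathcal G}|w_g|,\qquad S(w)=\{g:w_g\ne0\}.$$
Let $h(w)\in\mathbb R^q$ collect the network outputs on $N$ training inputs, and let $y\in\mathbb R^q$ collect the labels. The residual, the loss and the valley are
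$$r(w)=h(w)-y,\qquad \ell(w)=\tfrac12|r(w)|^2,\qquad \mathcal M=\{w:r(w)=0\}.$$

**Definition 1** (Prunable layer). A prunable layer is a splitting of the coordinates as $w=(u_1,\dots,u_m,W,\theta)$ with the following properties. Each *filter* $u_j$ is a group. Each row of the outgoing matrix $W=[W_1\cdots W_m]$ lies inside one group. Moreover,
$$h(w)=\Psi\Big(\sum_{j=1}^m W_j\Phi_j(u_j,\theta),\ \theta\Big)$$
for some map $\Psi$ and feature matrices $\Phi_j\in\mathbb R^{\nu\times P}$ such that $\Phi_j(tu_j,\theta)=t\,\Phi_j(u_j,\theta)$ for $t\ge0$.

A fully connected layer has $\nu=1$ and $P=N$. For a convolutional layer, $\nu$ is the number of entries in the next kernel and $P$ is $N$ times the number of spatial positions.

For example, let $z$ be the output of the previous layer with a constant $1$ appended. Hidden neuron $j$ may be
$$\underbrace{\max\{\langle u_j,z\rangle,0\}}_{\text{ReLU}},\qquad \underbrace{\langle u_j,z\rangle\,\sigma(\langle u_j',z\rangle)}_{\text{gated}},\qquad \underbrace{u_j\,\sigma(\langle u_j',z\rangle)}_{\text{channel-scaled}},\tag{1}$$
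where $u_j$ is a scalar in the last case. Let the output layer be affine. Take as groups all $u_j$, all $u_j'$ and the rows of the output layer, with their biases. Then every hidden layer is prunable.

### 2.2 Problem Formulation

Pruning at constant loss means decreasing $R$ inside $\mathcal M$. The method of [1] models one infinitesimal step of this process. We ask where the process stops, which leads to
$$\min_{w\in\mathcal M}R(w).\tag{2}$$

**Definition 2** (Leverage). Stack the $\Phi_j$ into $\Phi\in\mathbb R^{m\nu\times P}$, and let $\Pi$ be the orthogonal projection onto the column space of $\Phi$. The leverage of filter $j$ is $\tau_j=\|\Pi_{jj}\|$, where $\Pi_{jj}$ is the $j$-th diagonal $\nu\times\nu$ block.

Small leverage means that the other filters can cheaply reproduce the features of filter $j$. We always have
$$\sum_j\tau_j\le\operatorname{tr}\Pi=\operatorname{rank}\Phi\le P.\tag{3}$$

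### 2.3 Difference from Weight Decay

- Linear dependence always lets us rewrite a fully connected layer with at most $N$ filters. This may increase the penalty, so training need not do it.
- Rescaling the filters preserves $W\Phi$ only if the matrices $W_j\Phi_j$ are linearly dependent. A dimension count guarantees this only beyond $N\cdot\operatorname{rank}W$ filters, which leads to quadratic bounds. We also rotate the outgoing weights.
- When a filter of small leverage is multiplied by $t$, the cost of compensating is nearly linear in $t^2$. Its own weight decay cost is linear in $t^2$, whereas its group lasso cost is strictly concave in $t^2$. This concavity makes the filter unstable.

## 3 Algorithm & Theoretical Analysis

We first describe the local solutions of (2). We then give the solver and show that it reaches the same width bound. All proofs are in the Appendix.

### 3.1 Algorithm

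**Theorem 1.** *Let $h$ and $y$ be arbitrary.*

*(a) At a local minimizer of (2), every nonzero filter of a prunable layer has $\tau_j>1/4$. Hence the layer has at most $4\operatorname{rank}\Phi\le4P$ nonzero filters.*

*(b) Every $w^\star\in\mathcal M$ is joined, by a path in $\mathcal M\cap\{R\le R(w^\star)\}$, to a point at which each prunable layer has at most $4P$ nonzero filters.*

Each epoch of training splits the data into $B$ minibatches. The splits and their order are arbitrary but fixed in advance, and may change between epochs. Let $f_n$ be the part of $\ell$ that belongs to the minibatch at step $n$, so that the $f_n$ of one epoch sum to $\ell$. We use the tuning function of [1, 2],
$$\lambda_n=c\sqrt\gamma\,(n\gamma)^\mu,$$
with learning rate $\gamma$. Given a damping weight $\delta$, start from $v_0=w_0$ and iterate
$$v_{n+1}=v_n-\gamma\nabla f_n(w_n)+\delta(\lambda_{n+1}-\lambda_n)w_n,\tag{4a}$$
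$$w_{n+1}=\arg\min_w\Big\{\frac{1+\delta\lambda_{n+1}}2|w|^2-\langle w,v_{n+1}\rangle+\lambda_{n+1}R(w)\Big\}.\tag{4b}$$
The second step is a scaled group soft threshold:
$$w_{n+1,g}=\frac1{1+\delta\lambda_{n+1}}\Big(1-\frac{\lambda_{n+1}}{|v_{n+1,g}|}\Big)_+v_{n+1,g}.$$

**Remark 1.** For $\delta=0$ this is `AltSDP`, up to a shift of the threshold index by one. Damping adds $\frac\delta2\sum_{i\le n}(\lambda_{i+1}-\lambda_i)|w-w_i|^2$ to its subproblem. This needs no extra memory and leaves problem (2) unchanged, but it makes the effective step size decay. It also keeps rotation of a group comparable in speed to rescaling. The ratio of the two speeds is $|w_g|/(|w_g|+\lambda_n)$ without damping, and at least $|w_g|/(|w_g|+1/\delta)$ with it. Our proof needs $\delta>0$.

### 3.2 Theoretical Analysis

Let $J$ be the Jacobian of $h$. Write $J_g$ and $J_S$ for its columns in a group $g$ and in a set of groups $S$.

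**Assumption 1.** The map $h$ is real analytic.

**Assumption 2.** For each group $g$, one of the following holds:

- $w_g\neq0$ throughout $\mathcal M$;
- there is a set $I$ of coordinates such that $\partial_Ih=0$ wherever $w_g=0$, and $J_g=0$ wherever $w_I=0$.

**Assumption 3.** The matrix $J_{S(w)}(w)$ has rank $q$ at every $w\in\mathcal M$.

**Remark 2** (Assumptions 1 and 2). Both hold for the gated and channel-scaled networks in (1) if $\sigma$ is analytic with $\sigma(0)=0$ and no output coordinate has all its labels zero. Examples of $\sigma$ are tanh, GELU and SiLU. For $g=u_j$ or $g=u_j'$, take $I$ to be the outgoing weights of neuron $j$. The rows of the output layer satisfy the first alternative.

**Remark 3** (Assumption 3). Under Assumption 1 this holds for almost every $y$. To see this, apply Sard's theorem to the restriction of $h$ to each of the finitely many subspaces $\mathbb R^S=\{w:S(w)\subset S\}$.

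Let $\mathcal O$ be the set of initial points from which the gradient flow $\dot w=-\nabla\ell(w)$ converges to a point $w^\star(w_0)\in\mathcal M$. Under our assumptions $\mathcal O$ is open and contains $\mathcal M$ (Appendix A.3). It therefore covers both successful training from scratch and a start near a trained network.

**Theorem 2.** *Let Assumptions 1–3 hold. Fix $\mu\in(1/2,1)$, $c>0$, $\delta>0$, the number $B$, a compact set $\mathcal K\subset\mathcal O$ and $\varepsilon>0$. There are $C,\gamma_0>0$ such that the following holds for every $\gamma\in(0,\gamma_0]$ and every sequence of minibatches.*

*For every $w_0\in\mathcal K$:*

*(i) $\ell(w_n)\le C\gamma\,(n\gamma)^{2\mu-2}$ for all $n\ge2B\gamma^{-5/4}$.*

*(ii) $w_n$ converges to a point $w_\infty\in\mathcal M$. This point is joined to $w^\star(w_0)$ by a path in $\mathcal M$ on which $R\le R(w^\star(w_0))+\varepsilon$.*

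*(iii) $S(w_n)=S(w_\infty)$ for all large $n$.*

*For Lebesgue almost every $w_0\in\mathcal K$:*

*(iv) In each prunable layer, every nonzero filter of $w_\infty$ has leverage at least $1/4$. Hence, for all large $n$, the layer has at most $4\operatorname{rank}\Phi(w_\infty)\le4P$ nonzero filters.*

By Remarks 2 and 3, the theorem applies to fully connected gated and channel-scaled networks of every depth and width, for all inputs and almost all labels. Each hidden layer then ends with at most $4N$ neurons. By Fubini's theorem, (iv) holds almost surely under random reshuffling when $w_0$ is drawn independently from a density on $\mathcal K$.

## 4 Tightness

Linear width is unavoidable. If the label matrix has rank $N$, the last hidden layer of any interpolating network needs at least $N-1$ neurons. The constant is also optimal for the layers of Definition 1, as a linear network with channel scales shows.

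**Theorem 3.** *For every $\kappa<4$ there are arbitrarily large $N$, an integer $m>\kappa N$, inputs $X\in\mathbb R^{m\times N}$ and labels with the following properties. The network*
$$h(u,W)=W\operatorname{diag}(u)X,$$
*whose groups are the scalars $u_j$ and the rows of $W$, satisfies Assumptions 1–3. Problem (2) has a strict local minimizer with all $m$ filters nonzero. For $\mu,c,\delta$ as in Theorem 2 and small $\gamma$, every run started near this minimizer ends with all $m$ filters nonzero.*

## 5 Conclusions

Under the assumptions of Theorem 2, one run of damped `AltSDP` ends at zero loss in the valley found by gradient flow. Almost surely it has at most $4N$ filters in each fully connected prunable layer, however wide it was at the start.

The result has limits. It does not bound the time at which the support settles, and it says nothing about test error. For ReLU networks we prove only Theorem 1. Whether Theorem 2 holds for ReLU units, or without damping, remains open.

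## A Proof of Main Theorems

### A.1 Proof of Theorem 1

Fix a prunable layer and put $Q=I-\Pi$. For a row $\omega$ of $W$, let $\omega_j$ be its $j$-th block and $g(\omega)$ the group that contains it. Sums over $\omega$ run over the nonzero rows.

For a nonzero filter $u_j$, consider the two curves
$$W\mapsto W-xWQ,\qquad (u_j,W_j)\mapsto(e^xu_j,e^{-x}W_j).\tag{5}$$
Both preserve $h$, and both preserve the support for small $|x|$. The derivatives of $R$ along them at $x=0$ are
$$-\sum_\omega\frac{|\omega Q|^2}{|w_{g(\omega)}|}\qquad\text{and}\qquad |u_j|-\sum_\omega\frac{|\omega_j|^2}{|w_{g(\omega)}|}.$$
If both derivatives vanish, then
$$WQ=0,\qquad \sum_\omega\frac{|\omega_j|^2}{|w_{g(\omega)}|}=|u_j|.\tag{6}$$

**Lemma 1.** *Suppose that $u_j\neq0$, that (6) holds and that $\tau_j\le\tau<1$. There is a smooth path $w(t)$, $t\in[0,1]$, with $w(1)=w$, that changes only $u_j$ and $W$. Along it $h$ is constant, $u_j(t)=tu_j$, zero groups stay zero, and*
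$$R(w(t))-R(w)\le-|u_j|\,\frac{(1-t)^2\,\big(1-2\tau(1+t)\big)}{2\big(1-\tau(1-t^2)\big)}.\tag{7}$$

*Proof.* Put $D=1-\tau(1-t^2)$ and $\kappa=(1-\tau)(1-t^2)/D$, so that $1-\kappa=t^2/D$. We have $Q_{jj}\succeq(1-\tau)I$. Let $Q_{j\cdot}$ be the $j$-th block row of $Q$, and for each row $\omega$ define
$$\tilde\omega=\omega-\kappa\,\omega_jQ_{jj}^{-1}Q_{j\cdot}.$$
Since $Q\Phi=0$ and $\omega Q=0$,
$$\tilde\omega\Phi=\omega\Phi,\qquad \tilde\omega_j=\frac{t^2}D\,\omega_j,\qquad |\tilde\omega|^2=|\omega|^2+\kappa^2\,\omega_jQ_{jj}^{-1}\omega_j^{T}.$$
Let $\omega(t)$ be $\tilde\omega$ with its $j$-th block replaced by $(t/D)\omega_j$, and let $u_j(t)=tu_j$. By homogeneity the product $W\Phi$ is unchanged. Zero rows stay zero, and
$$|\omega(t)|^2-|\omega|^2\le\Big(\frac{\kappa^2}{1-\tau}+\frac{t^2-t^4}{D^2}\Big)|\omega_j|^2=\frac{1-t^2}D\,|\omega_j|^2.$$
Apply $\sqrt{A+x}\le\sqrt A+x/(2\sqrt A)$ to each nonzero group that contains a row, and use (6). This gives
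$$R(w(t))-R(w)\le|u_j|\Big(t-1+\frac{1-t^2}{2D}\Big),$$
which is (7). ∎

*Proof of Theorem 1.* (a) At a local minimizer both derivatives along (5) vanish, so (6) holds. Suppose that $\tau_j\le1/4$, and apply Lemma 1 with $\tau=1/4$. The right side of (7) is negative for every $t<1$, which contradicts local minimality. The count follows from (3).

(b) Fix one layer. Let $\mathcal C$ be the set of points $w=(t_1u_1^\star,\dots,t_mu_m^\star,W,\theta^\star)$ such that
$$t_j\ge0,\qquad \sum_jt_jW_j\Phi_j^\star=W^\star\Phi^\star,\qquad R(w)\le R(w^\star),\qquad S(w)\subset S(w^\star).$$
This is a compact semialgebraic subset of $\mathcal M$, so its connected components are compact and path connected. Minimize $R$ on the component of $w^\star$. Starting from the minimizer, the curves (5) and the path of Lemma 1 stay in $\mathcal C$ as long as $R$ does not exceed its starting value. The argument for (a) therefore applies to this minimizer.

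Repeat for the other layers. The support never grows, so the earlier counts are preserved. ∎

### A.2 Proof of Theorem 2

Put $\beta_n=1+\delta\lambda_n$ and $\eta_n=\lambda_{n+1}-\lambda_n$. By (4b), $v_n=\beta_nw_n+\lambda_np_n$ for some $p_n\in\partial R(w_n)$. Thus $|p_{n,g}|\le1$, and $p_{n,g}=w_{n,g}/|w_{n,g}|$ when $w_{n,g}\ne0$. Equation (4a) becomes
$$\beta_{n+1}(w_{n+1}-w_n)+\lambda_{n+1}(p_{n+1}-p_n)=-\gamma\nabla f_n(w_n)-\eta_np_n.\tag{8}$$
The two terms on the left have a nonnegative inner product, because $\partial R$ is monotone. So each has norm at most that of the right side.

A superscript $k$ denotes the value at step $kB$, and $\Delta w^k=w^{k+1}-w^k$. Define
$$a_k=\frac{\gamma}{\beta_{(k+1)B}},\qquad b_k=\frac{\lambda_{(k+1)B}-\lambda_{kB}}\gamma,\qquad s_k=a_kb_k,\qquad \vartheta_k=\frac{\lambda_{(k+1)B}}{\beta_{(k+1)B}}.$$
Here $a_k$ is the effective step size and $b_k$ is the effective penalty weight. We have $s_k\le\vartheta_k\le1/\delta$. For $k\ge1$,
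$$b_k\asymp\sqrt\gamma\,(k\gamma)^{\mu-1},\qquad b_{k+1}\le b_k\le(1+1/k)\,b_{k+1}.\tag{9}$$
Summing (4a) over one epoch gives
$$\Delta w^k+\vartheta_k\Delta p^k=-a_kF_k,\qquad F_k=J(w^k)^Tr^k+b_kp^k+e_k,\tag{10}$$
where
$$e_k=\sum_{n=kB}^{(k+1)B-1}\Big[\nabla f_n(w_n)-\nabla f_n(w^k)-\frac{\delta\eta_n}\gamma(w_n-w^k)\Big].$$
Define the energy $\mathcal E_k=R(w^k)+\ell(w^k)/b_k$. We use the following result, which is proved in Appendix A.3.

**Theorem 4.** *In the setting of Theorem 2, let $k_1=\lceil\gamma^{-5/4}\rceil$. For small $\gamma$, all runs from $\mathcal K$ stay in one compact convex set independent of $\gamma$, and $|w^{k_1}-w^\star|\le\varepsilon$. For $k\ge k_1$ and $kB\le n\le(k+1)B$,*
$$|r(w_n)|\le Cb_k,\qquad |w_n-w^k|+|e_k|\le Cs_k,\qquad R(w_n)\le R(w^\star)+\varepsilon,\tag{11}$$
$$\mathcal E_{k+1}\le\mathcal E_k-|\Delta w^k|^2/s_k+C(a_ks_k+b_k-b_{k+1}).\tag{12}$$
*The constant $C$ does not depend on $\gamma$, on $w_0$ or on the minibatches.*

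*Proof of Theorem 2.* Part (i) follows from (9) and (11). In Steps 1, 2 and 4 we fix $\gamma$ and let constants depend on it. As $k\to\infty$,
$$a_k\asymp k^{-\mu},\qquad b_k\asymp k^{\mu-1},\qquad s_k\asymp k^{-1},\qquad \vartheta_k=1/\delta+O(a_k).$$
Since $1/2<\mu<1$, we have $s_k=o(a_k)$, $a_k=o(b_k)$ and $a_k^2=o(s_k)$. The last term of (12) is $O(k^{\mu-2})$, which is summable. Hence $\mathcal E_k$ and $R(w^k)$ converge to a common limit $R_\infty$, and
$$\sum_k|\Delta w^k|^2/s_k<\infty.\tag{13}$$

For a set of groups $S$, let $\mathcal M_S=\{w\in\mathcal M:S(w)=S\}$. By Assumptions 1 and 3 this is an analytic submanifold of $\mathbb R^S$, and $R$ is analytic on it. We call $w\in\mathcal M_S$ *stationary* if it is a critical point of $R|_{\mathcal M_S}$. Equivalently, for some $\alpha\in\mathbb R^q$,
$$w_g/|w_g|=J_g(w)^T\alpha\qquad(g\in S).\tag{14}$$

**Step 1: the support settles.** Let $(\bar w,\bar p)$ be the limit of $(w^k,p^k)$ along a subsequence, and put $S=S(\bar w)$. By (11), $\bar w\in\mathcal M$. Fix $L\ge2$. By (13) and the Cauchy–Schwarz inequality,
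$$\sum_{k/L\le i<k}|\Delta w^i|\to0.$$
So along the subsequence, all iterates in these epochs tend uniformly to $\bar w$.

On the groups of $S$ we then have $|\Delta p_S^i|\le C|\Delta w^i|$. Summing (10) over these epochs gives
$$\sum_{k/L\le i<k}s_i\Big(J_S(w^i)^T\frac{r^i}{b_i}+p_S^i+O(a_i)\Big)\to0.$$
The vectors $r^i/b_i$ are bounded, and the sum of the weights $s_i$ is bounded away from $0$ and $\infty$. Passing to a further subsequence shows that $\bar w$ satisfies (14).

Now let $g\notin S$, and take the set $I$ from Assumption 2. Since $\bar w_g=0$, we have $\partial_Ih(\bar w)=0$. By (14), the coordinates of $I$ that lie in groups of $S$ vanish at $\bar w$. The others vanish by the definition of $S$. Thus $\bar w_I=0$, and so $J_g(\bar w)=0$.

In the epochs above, (11) now gives $|\nabla_gf_n(w_n)|\le\|J_g(w_n)\|\,|r(w_n)|=o(b_i)$, and also $w_{n,g}=o(1)$. Summing (4a) yields
$$|v_g^k|\le|v_g^{\lceil k/L\rceil}|+o(\lambda_{kB})\le\big(CL^{-\mu}+o(1)\big)\lambda_{kB},$$
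where we used $|v_n|\le C\lambda_n$ for large $n$. Hence $|\bar p_g|\le CL^{-\mu}$ for every $L$, and $\bar p_g=0$.

For each group $g$, the sequence $|p_g^k|$ therefore has no limit points other than $0$ and $1$. By (8), $p_{n+1}-p_n\to0$, so $|p_{n,g}|$ converges. If its limit is $0$, then $w_{n,g}=0$ for all large $n$. If its limit is $1$, then $\bar w_g\ne0$ at every limit point, so $|w_{n,g}|$ is eventually bounded away from zero. Thus the support is eventually a fixed set $S$, and the set $\Omega$ of limit points is a compact set of stationary points in $\mathcal M_S$.

**Step 2: the iterates converge.** We work in $\mathbb R^S$ with $k$ large. Let $x^k$ be a point of $\mathcal M_S$ nearest to $w^k$. Since $h$ is a submersion near $\Omega$, we have $|x^k-w^k|\le C|r^k|\le Cb_k$.

Put $d_k=|\Delta w^k|/s_k$. Dividing (10) by $s_k$ gives $|p_S^k+J_S(w^k)^Tr^k/b_k|\le C(d_k+a_k)$. The gradient of $R|_{\mathcal M_S}$ therefore satisfies
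$$|\operatorname{grad}R(x^k)|\le C(d_k+b_k).$$

The Łojasiewicz inequality (see [13]) states that a real analytic function $\varphi$ satisfies $|\varphi(x)-\varphi(x_0)|^\zeta\le C|\nabla\varphi(x)|$ near any point $x_0$, for some $\zeta\in[1/2,1)$. Since $R=R_\infty$ on the compact set $\Omega$, a finite cover gives one exponent $\zeta$ for which
$$|R(x^k)-R_\infty|^\zeta\le C(d_k+b_k).$$

Let $U_k=\mathcal E_k-R_\infty+C'k^{\mu-1}$. For large $C'$, (12) gives
$$U_k-U_{k+1}\ge s_k(d_k^2+b_k).$$
So $U_k$ decreases to $0$. Also $U_k\le|R(x^k)-R_\infty|+Cb_k$, which gives $U_k^\zeta\le C(d_k+\sqrt{b_k})$. By concavity,
$$U_k^{1-\zeta}-U_{k+1}^{1-\zeta}\ge(1-\zeta)U_k^{-\zeta}(U_k-U_{k+1})\ge s_kd_k/C=|\Delta w^k|/C.$$
Hence $\sum_k|\Delta w^k|<\infty$. By (11), the whole sequence $w_n$ converges to a stationary point $w_\infty\in\mathcal M_S$. This also proves (iii).

**Step 3: the valley is the same.** The set $\mathcal M$ is a closed embedded submanifold. So within a bounded region there is $\rho'>0$ such that any two points of $\mathcal M$ at distance at most $\rho'$ are joined by a path in $\mathcal M$ on which $R$ varies by at most $\varepsilon/2$.

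Apply Theorem 4 with a much smaller value of $\varepsilon$, and consider the chain $w^\star,w^{k_1},w^{k_1+1},\dots,w^k,w_\infty$ for large $k$. Its steps and its residuals are uniformly as small as we wish when $\gamma$ is small. By compactness, so are the distances of its points from $\mathcal M$.

Replace each point by a nearest point of $\mathcal M$. Consecutive points are then within $\rho'$ of each other and satisfy $R\le R(w^\star)+\varepsilon/2$. Joining them proves (ii).

**Step 4: saddles are avoided.** Call a stationary point $\bar w\in\mathcal M_S$ a *saddle* if the Hessian of $R|_{\mathcal M_S}$ has a negative eigenvalue there. We work in $\mathbb R^S$ near a saddle and write $J$ for $J_S$. Put
$$G=I+\delta^{-1}\nabla^2R\succ0,\qquad H=JG^{-1}J^T\succ0,\qquad V=G^{-1}J^TH^{-1}.$$

*The epoch map.* Once the support is $S$, equation (8) says that $w_{n+1}$ is the unique solution $Y$ of
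$$Y+\vartheta\nabla R(Y)=w_n+\vartheta\nabla R(w_n)-a\nabla f_n(w_n)-s\nabla R(w_n),$$
where $(\vartheta,a,s)=(\lambda_{n+1},\gamma,\eta_n)/\beta_{n+1}$. By the implicit function theorem, $Y$ is analytic in $(w_n,\vartheta,a,s)$ near $(\bar w,1/\delta,0,0)$. It equals $w_n$ when $a=s=0$.

There are finitely many possible $f_n$, and $\beta_{n+1}$ varies by a factor $1+O(1/k)$ within epoch $k$. Expanding $Y$ and composing the $B$ steps gives $w^{k+1}=T_k(w^k)$, where
$$T_k=\mathrm{id}-a_kG^{-1}\nabla\ell-s_kG^{-1}\nabla R+O_{C^1}(a_k^2).\tag{15}$$
This expansion keeps its form in any fixed smooth chart.

*Adapted coordinates.* Parametrize $\mathcal M_S$ by $\chi(x)$, with $\chi(0)=\bar w$ and $D\chi(0)^TG(\bar w)D\chi(0)=I$. Use the chart
$$(x,z)\mapsto\chi(x)+V(\chi(x))\,z.$$
Since $JV=I$, we have $r=z+O(|z|^2)$. The field $G^{-1}\nabla\ell=VHr$ therefore has components
$$\big(O(|z|^2),\ H(\chi(x))z+O(|z|^2)\big).$$
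The columns of $V$ are $G$-orthogonal to $\ker J$. So at $z=0$, the $x$-component of $G^{-1}\nabla R$ is the gradient of $R|_{\mathcal M_S}$ in the metric $G$. Its $x$-derivative at the origin is the symmetric matrix $A=\nabla^2(R\circ\chi)(0)$, which has a negative eigenvalue.

By (11), there is a constant $C_1$, common to all runs, such that an iterate $w^k$ in the chart with $|x|\le\varrho$ lies in the convex set
$$\mathcal D_k=\{|x|\le\varrho,\ |z|\le C_1b_k\}.$$
On $\mathcal D_k$ we have $a_k|z|=O(s_k)$ and $a_k|z|^2+a_k^2=o(s_k)$. Differentiating (15) gives
$$DT_k=\begin{pmatrix}I-s_kA+s_k\big(O(\varrho)+o(1)\big)&O(s_k)\\ O(s_k)&I-a_kH+O(s_k)\end{pmatrix}.$$
Let $(\xi,\upsilon)$ be the difference of two points of $\mathcal D_k$, and let $(\xi',\upsilon')$ be the difference of their images. There are $C_2,c_2>0$ such that, for any $\iota>0$, all small enough $\varrho$ and all large enough $k$,
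$$|\xi'-(I-s_kA)\xi|\le\iota s_k|\xi|+C_2s_k|\upsilon|,\qquad |\upsilon'|\le(1-c_2a_k)|\upsilon|+C_2s_k|\xi|.\tag{16}$$

*An expanding cone.* Split $\xi=\xi_-+\xi_+$ according to the negative and the nonnegative eigenvalues of $A$. Let $-\kappa$ be the negative eigenvalue closest to zero. Choose $\iota=\kappa/(8+4C_2)$ and put
$$\Gamma=|\xi_-|-|\xi_+|-\iota|\upsilon|.$$
For large $k$, (16) gives
$$\Gamma'\ge\Gamma+s_k\big(\kappa|\xi_-|-(2+C_2)\iota|\xi|\big)+(\iota c_2a_k-2C_2s_k)|\upsilon|.$$
The last term is nonnegative because $s_k=o(a_k)$. If $\Gamma>0$, then $|\xi|\le2|\xi_-|$, and so $\Gamma'\ge(1+\kappa s_k/2)\Gamma$.

Fix a large $k_2$. Consider the runs that have support $S$ from step $k_2B$ on and satisfy $w^k\in\mathcal D_k$ for all $k\ge k_2$. Since $\sum s_k=\infty$ and $\Gamma$ is bounded, any two of them have $\Gamma\le0$ at epoch $k_2$. Their states $w^{k_2}$ thus lie on a Lipschitz graph of positive codimension, which is a null set in $\mathbb R^S$. The $S$-part of $v^{k_2}$ is a smooth function of $w^{k_2}$, so their states $v^{k_2}$ form a null set in $\mathbb R^d$.

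*Pulling back.* The map $v_n\mapsto w_n$ is $1$-Lipschitz, and $\eta_n\le\lambda_1=c\gamma^{1/2+\mu}$. For two runs from $\mathcal K$, (4a) gives
$$|v_{n+1}-\tilde v_{n+1}|\ge(1-C\gamma-\delta\lambda_1)|v_n-\tilde v_n|\ge\tfrac12|v_n-\tilde v_n|,$$
where $C$ is independent of $\gamma$ and $\gamma_0$ is small. So $w_0=v_0$ is a Lipschitz function of $v^{k_2}$, and the runs considered above start from a null set.

Countably many of the neighborhoods $\{|x|<\varrho\}$ cover the saddles in each $\mathcal M_S$. Take the union over these neighborhoods, over $k_2$ and over $S$. We conclude that $w_\infty$ is not a saddle for almost every $w_0\in\mathcal K$.

**Step 5: the width.** Suppose that $w_\infty$ is not a saddle. It is stationary, so the derivatives along (5) vanish and (6) holds. If a nonzero filter had $\tau_j<1/4$, Lemma 1 with $\tau=\tau_j$ would give a smooth path through $w_\infty$. For $t$ near $1$ this path would lie in $\mathcal M_S$ and satisfy
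$$R(w(t))\le R(w_\infty)-c'(1-t)^2,\qquad c'>0.$$
This is impossible at a critical point with positive semidefinite Hessian. Hence $\tau_j\ge1/4$, and (3) together with (iii) proves (iv). ∎

### A.3 Proof of Theorem 4

**Step 1: gradient flow.** By Assumption 3, near each point of $\mathcal M$ we have $|\nabla\ell|\ge c'|r|$ for some $c'>0$. There the flow satisfies
$$\frac d{dt}|r|=-\frac{|\nabla\ell|^2}{|r|}\le-c'|\dot w|\le-c'^2|r|.$$
A trajectory that comes close enough to this point therefore stays near it and converges to $\mathcal M$, with remaining length at most $|r|/c'$. By continuous dependence on initial data, $\mathcal O$ is open and $w^\star(\cdot)$ is continuous. A finite cover shows that the trajectories from $\mathcal K$ are uniformly bounded and converge uniformly.

Let $K=\{R\le\bar R+2\}$, where $\bar R$ bounds $R$ on these trajectories. This set is compact and convex. There is $\rho>0$ such that, for every $w\in K$ with $|r(w)|\le\rho$, the set $D=\{g:|w_g|\ge\rho\}$ satisfies
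$$|J_D(w)^Tx|\ge\rho|x|\qquad(x\in\mathbb R^q).\tag{17}$$
Otherwise, counterexamples with $\rho\to0$ would accumulate at some $\bar w\in\mathcal M$. Their sets $D$ would eventually contain $S(\bar w)$, contradicting Assumption 3.

Below, derivatives are bounded on the unit neighborhood of $K$. Constants do not depend on $\gamma$, nor on the time $T\ge1$ unless this is indicated.

**Step 2: reaching the valley.** Put $k_0=\lceil T/\gamma\rceil$. For $n\le k_0B$ we have $\lambda_n=O_T(\sqrt\gamma)$. As long as the earlier iterates lie in $K$, (4a) and (4b) give
$$w_n=w_0-\gamma\sum_{i<n}\nabla f_i(w_i)+O_T(\sqrt\gamma).$$
The iterates of one epoch thus differ by $O_T(\sqrt\gamma)$, and
$$w^k=w_0-\gamma\sum_{i<k}\nabla\ell(w^i)+O_T(\sqrt\gamma).$$
By Grönwall's inequality, $w^k$ is within $O_T(\sqrt\gamma)$ of the flow at time $k\gamma$. In particular, the iterates do stay in $K$. Taking $T$ large and then $\gamma$ small, we make $|w^{k_0}-w^\star|$ and $|r^{k_0}|$ as small as we wish, uniformly on $\mathcal K$.

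**Step 3: contraction of the loss.** Let $k\ge k_0$, so that $b_k=O(\sqrt\gamma)$. We make the induction hypothesis
$$w^i\in K\quad\text{and}\quad|r^i|\le\rho\qquad(k_0\le i\le k).\tag{18}$$
Within epoch $k$, (8) gives $|w_{n+1}-w_n|\le Ca_k(|r(w_n)|+b_k)$. Induction over the $B$ steps yields
$$|w_n-w^k|+|e_k|\le Ca_k(|r^k|+b_k).\tag{19}$$

Take the set $D$ of (17) at $w^k$. Its groups remain nonzero at $w^{k+1}$, so $|\Delta p_D^k|\le2|\Delta w^k|/\rho$. Since $\vartheta_k\le1/\delta$, (10) gives $a_k|F_{k,D}|\le C|\Delta w^k|$. Combining this with (17) and (19), for small $\gamma$ we obtain
$$|r^k|\le C\big(|\Delta w^k|/a_k+b_k\big),\qquad |e_k|\le C\big(|\Delta w^k|+s_k\big).\tag{20}$$

By (10) and monotonicity, $\langle F_k,\Delta w^k\rangle\le-|\Delta w^k|^2/a_k$. Taylor's formula and (20) now give constants $c_0,C_0>0$ such that
$$\begin{aligned}\ell^{k+1}&\le\ell^k-\frac{|\Delta w^k|^2}{a_k}+Cb_k|\Delta w^k|+C|\Delta w^k|^2\\&\le\ell^k-\frac{|\Delta w^k|^2}{2a_k}+Ca_kb_k^2\\&\le(1-2c_0a_k)\,\ell^k+C_0a_kb_k^2.\end{aligned}$$

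We have $ka_k\ge(k\gamma)^{1-\mu}/C$. For $T$ large this gives $c_0a_k\ge2/k$, and then $(1-c_0a_k)b_k^2\le b_{k+1}^2$ by (9). By induction,
$$\ell^{k+1}\le\ell^{k_0}\prod_{i=k_0}^k(1-2c_0a_i)+\frac{C_0}{c_0}\,b_{k+1}^2,$$
and hence
$$|r^{k+1}|\le|r^{k_0}|\exp\Big(-c_0\sum_{i=k_0}^ka_i\Big)+Cb_{k+1}.\tag{21}$$
This propagates the second condition of (18).

**Step 4: the epochs up to $k_1$.** In these epochs $\lambda_n=O(\gamma^{1/4})$, so $\gamma/2\le a_k\le\gamma$. By (19) and (21), the iterates move a total distance of at most $C|r^{k_0}|+C\gamma^{1/4}$. Thus (18) holds up to $k_1$, and $|w^{k_1}-w^\star|$ is as small as we wish.

At $k_1$, the exponential in (21) is smaller than any fixed power of $\gamma$, so it is at most $b_{k_1}$. It stays below $b_k$ afterwards, since $e^{-c_0a_k}\le e^{-2/k}\le b_{k+1}/b_k$. Together with (19), this proves the first two bounds of (11) as long as (18) holds.

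**Step 5: the energy.** Let $k\ge k_1$. By convexity,
$$R(w^{k+1})-R(w^k)\le\langle p^k+\Delta p^k,\Delta w^k\rangle.$$
Add the Taylor bound for $\ell/b_k$ and use (10):
$$\begin{aligned}R(w^{k+1})-R(w^k)+\frac{\ell^{k+1}-\ell^k}{b_k}\le{}&-\frac{|\Delta w^k|^2}{s_k}-\Big(\frac{\vartheta_k}{s_k}-1\Big)\langle\Delta p^k,\Delta w^k\rangle\\&+\frac{|e_k||\Delta w^k|+C|\Delta w^k|^2}{b_k}.\end{aligned}$$
The second term on the right is nonpositive, and the third is at most $Ca_ks_k$. Moreover, $\ell^{k+1}\le Cb_{k+1}^2$ gives
$$\ell^{k+1}\Big(\frac1{b_{k+1}}-\frac1{b_k}\Big)\le C(b_k-b_{k+1}).$$
This proves (12). The error terms have a small sum, because
$$\sum_ka_ks_k=\gamma\sum_k\frac{\lambda_{(k+1)B}-\lambda_{kB}}{(1+\delta\lambda_{(k+1)B})^2}\le\gamma\int_0^\infty\frac{d\lambda}{(1+\delta\lambda)^2}=\frac\gamma\delta.$$
Hence
$$R(w^{k+1})\le\mathcal E_{k+1}\le R(w^{k_1})+C(\gamma+b_{k_1}).$$
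For $T$ large and $\gamma$ small, the right side is at most $R(w^\star)+\frac12\min\{\varepsilon,1\}$. This propagates the first condition of (18), so (18) holds for all $k$. With (19) it also gives the last bound of (11). ∎

### A.4 Proof of Theorem 3

We may assume that $\kappa>1$. Let $m=2^e$ and index the filters by $\mathbb F_2^e$. Fix $p\in(1/4,1/\kappa)$, and form a set $\mathcal A\subset\mathbb F_2^e$ by including each element independently with probability $p$.

For $z\ne0$, the number $|\mathcal A\cap(\mathcal A+z)|$ is twice a binomial variable with parameters $m/2$ and $p^2$. By Hoeffding's inequality and a union bound over $z$, for every large $m$ there is a set $\mathcal A$ such that
$$\frac m4<N:=|\mathcal A|<\frac m\kappa,\qquad \pi(z):=\frac{|\mathcal A\cap(\mathcal A+z)|}N>\frac14\quad(z\ne0).$$

Index the samples by $\mathcal A$. Put $X_{ja}=m^{-1/2}(-1)^{j\cdot a}$, and take the label matrix $(m/N)I_N$. On $\mathcal M$, every row of $W$ is nonzero and $\operatorname{diag}(u)X$ has rank $N$. The derivative of $h$ with respect to $W$ is therefore onto, which gives Assumption 3. Assumption 1 is clear. Assumption 2 holds with $u_j$ paired with the $j$-th column of $W$.

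For $u$ near the all-ones vector, write $u_j^2=1+x_j$ and $\hat x(z)=m^{-1}\sum_jx_j(-1)^{j\cdot z}$. The matrix $M=X^T\operatorname{diag}(u)^2X$ has entries $M_{ab}=\mathbf 1_{a=b}+\hat x(a+b)$. For fixed $u$, there is a unique feasible $W$ that minimizes $R$. Its row $a$ has norm $(m/N)\sqrt{(M^{-1})_{aa}}$, and
$$(M^{-1})_{aa}=1-\hat x(0)+\sum_{b\in\mathcal A}\hat x(a+b)^2+O(|x|^3).$$
By Parseval's identity,
$$\frac1m\sum_ju_j=1+\frac12\hat x(0)-\frac18\sum_z\hat x(z)^2+O(|x|^3).$$
Expanding the square roots and adding gives
$$\frac1m\min_{W:(u,W)\in\mathcal M}R=2+\frac14\hat x(0)^2+\frac12\sum_{z\ne0}\Big(\pi(z)-\frac14\Big)\hat x(z)^2+O(|x|^3).$$
The quadratic form is positive definite. So $x=0$ gives a strict local minimizer $\bar w$ of (2) with $m>\kappa N$ nonzero filters.

Choose a closed ball around $\bar w$ in which no filter vanishes and in which $\bar w$ is the only minimizer of $R$ on $\mathcal M$. For some $\varepsilon>0$ we have $R\ge R(\bar w)+3\varepsilon$ on the part of $\mathcal M$ that lies on its boundary. Let $\mathcal K\subset\mathcal O$ be a smaller closed ball around $\bar w$, such that for every $w_0\in\mathcal K$ the point $w^\star(w_0)$ lies inside the first ball and satisfies $R(w^\star(w_0))\le R(\bar w)+\varepsilon$. The path in Theorem 2(ii) cannot cross the boundary of the first ball. Hence all $m$ filters of $w_\infty$ are nonzero. ∎
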